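# Pilot-Free Optimal Control over Gauss–Markov Fading: An Exact Criterion for Plants with Independent Actuators

Claude

*Autonomous unpublished manuscript*

***Abstract*—**A controller that sends no pilots must learn its fading channel from the response of the plant. Tang, Li, Stavrou and Kountouris gave a Bellman equation and a stability guarantee for this problem, under a Riccati hypothesis that only open-loop stable plants satisfy. We replace that hypothesis by a necessary and sufficient condition. We consider a linear plant with nondegenerate Gaussian noise and an input matrix of full column rank, driven over independent Gauss–Markov OFDM subcarriers with correlation $|\alpha|<1$. Four properties are shown to be equivalent: stabilizability without pilots, stabilizability with exact knowledge of all past channel gains, solvability of an integral Riccati equation, and solvability of the exact average-cost Bellman equation. When they hold, an optimal stationary controller exists. For a fixed channel belief, it differs from the Riccati feedback by at most the order of the square root of the state norm. This order is attained when the state matrix is invertible and $\alpha\ne0$. We also give an explicit stabilizing law and finite coupled Riccati equations that certify every stabilizable instance. For arbitrary input matrices and MIMO links, the Bellman equation is solvable exactly when a uniformly stabilizing law exists. The equivalence with known past gains can fail without the rank condition.

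***Index Terms*—**Pilot-free communication, dual control, average-cost optimality, mean-square stability, Riccati equations.

## I. Introduction

### A. Background

When commands reach an actuator through a fading link, the controller does not know the gain that will multiply its next command. Pilots supply channel state information (CSI) about past gains, at a price in power and bandwidth. Tang, Li, Stavrou and Kountouris [1] proposed to do without them. Each state transition is a noisy linear measurement of the channel, so a Kalman filter can track the gains from the plant alone.

The difficulty is that a weak command teaches the filter little, while a poor prediction calls for a weak command. Meanwhile, an unstable plant keeps growing. We therefore ask: *Which plants can be controlled without pilots, and what does the optimal controller look like?*

### B. Prior Art

The main control result of [1], its Theorem 2, asserts a quadratic value function and an optimal law that is linear in the state. It assumes that a Riccati-type equation has a positive definite solution $P(\widehat H)$ for every channel prediction $\widehat H$. The stability result [1, Thm. 3] has the same hypothesis. At $\widehat H=0$, that equation reads
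$$P(0)=Q+A^TP(0)A,\qquad Q\succ0,$$
which forces the state matrix $A$ to be Schur. Unstable plants, including the one simulated in [1], are thus not covered. The derivation also evaluates the next value function at the conditional mean $\alpha\widehat H$ of the next prediction. This omits the influence of the input on later information, the classical dual effect [2], [3].

Exact stability criteria are known under other information structures. For gains that are independent over time, see the uncertainty threshold principle [4] and control capacity [5]. Riccati theories cover finite Markov channels observed with one step of delay [6], and observed Borel-space chains with bounded coefficients [7]. The closest criterion to ours is that of Xue and Guo [8]. They characterized adaptive stabilizability for a hidden *finite* chain under an identifiability condition, and Z. Guo [9] recently treated continuous time. Their arguments separate finitely many candidate models, whereas Gaussian fading gives an unbounded continuum of models.

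On the optimality side, Wang, Li and Hjalmarsson [10] study discounted dual control of a static regression parameter with countable innovations. Average-cost equations under partial observation are obtained in [11], [12] for bounded costs and compact action sets. In our problem the state, input and cost are unbounded, and finiteness of the optimal cost is part of the question.

### C. Main Contributions

Throughout, the plant noise is nondegenerate and the subcarriers are independent Gauss–Markov processes with $|\alpha|<1$.

1) **A necessary and sufficient condition.** For an input matrix of full column rank, Theorem 1 shows that the exact Bellman equation is solvable whenever any controller stabilizes the plant, even one that knows all past gains. An optimal stationary law then exists. The condition is boundedness of one matrix sequence.

2) **Structure and implementation.** Under the same rank condition, we identify the quadratic part of the value function and the linear part of the optimal law. For invertible $A$ and $\alpha\neq0$, Theorem 2 shows that both remainder bounds have the exact order in the state. The optimal law is then nonlinear in the state, even for Schur $A$. Theorems 3 and 4 give an explicit stabilizer and a complete family of finite certificates.

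3) **General architectures.** Theorem 5 characterizes solvability of the Bellman equation for any input matrix and any linear link, in terms of uniformly stabilizing laws. Proposition 1 shows that the rank condition in Theorem 1 cannot be dropped.

Several proof ideas come from earlier work. Perturbing a Riccati feedback to make the channel identifiable goes back at least to [8]. Combining coupling with a vanishing discount follows [11], and our coupling is asymptotic in the spirit of [13]. The construction behind Lemma 2 is a complex-valued form of the Bessel–Jacobi skew product [14]. Lemma 1 is a version of Kalman filter contraction [15], and Theorem 2 uses the van Trees argument [16].

*Notation:* The conjugate transpose is $(\cdot)^*$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_X^2=y^*Xy$. Inequalities between matrix functions hold pointwise. The positive constants $C$ and $\kappa$ may change from line to line. They may depend on the model and on a fixed kernel, law or solution, but not on the state, input or time.

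## II. System Model

### A. Plant and Channel

We use the orthogonal frequency-division multiplexing (OFDM) model of [1], with subcarriers labelled by the inputs they carry:
$$x_{k+1}=Ax_k+BH_{k+1}u_k+\xi_k,\qquad H_k=\operatorname{Diag}(h_k),\tag{1}$$
$$h_{k+1}=\alpha h_k+v_k.\tag{2}$$
Here $x_k\in\mathbb C^S$, $u_k,h_k\in\mathbb C^N$, $A\in\mathbb R^{S\times S}$ and $B\in\mathbb R^{S\times N}$. The noise $\xi_k\sim\mathcal{CN}(0,\Omega)$ combines receiver and process noise, so that $\Omega=\sigma_n^2BB^T+W$ in the notation of [1]. Further, $v_k\sim\mathcal{CN}(0,qI)$ with $q=(1-\alpha^2)\sigma_v^2$. The initial values are $h_0\sim\mathcal{CN}(0,I)$ and $x_0\sim\mathcal{CN}(0,\sigma_x^2I)$. All these variables are independent.

We always assume
$$|\alpha|<1,\qquad \sigma_v>0,\qquad \Omega\succ0,$$
and put $s=\max(1,\sigma_v^2)$. The frozen channel $|\alpha|=1$, which [1] also allows, is not treated.

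### B. Information Structures

Under a *pilot-free policy*, $u_k$ is a Borel function of $x_0,\dots,x_k$ and of an independent random seed. A *delayed-CSI policy* may also use $h_0,\dots,h_k$, which models free and noiseless pilots in every past slot. A policy is *stabilizing* if
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\|x_k\|^2<\infty .$$

## III. Linear Systems over OFDM

### A. Problem Formulation

Fix $Q,R\succ0$, and let $c_d(x,u)=x^*Qx+u^*Ru$.

**Problem 1 (Optimal Control).** Among pilot-free policies $\pi$, minimize
$$J(\pi)=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,c_d(x_k,u_k).$$

### B. Channel Prediction

**Information state.** As in [1], the law of $h_{k+1}$ given the pilot-free history is Gaussian, $\mathcal{CN}(m_k,\Sigma_k)$. Initially $m_0=0$ and $\Sigma_0=(\alpha^2+q)I$. A *belief* is a pair $b=(m,\Sigma)$ with $qI\preceq\Sigma\preceq sI$, and an *information state* is $z=(x,m,\Sigma)$. For an input $u$, put $G=B\operatorname{Diag}(u)$ and
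$$Y=G\Sigma G^*+\Omega,\qquad \Gamma=(\Sigma^{-1}+G^*\Omega^{-1}G)^{-1},\qquad L=\Gamma G^*\Omega^{-1}.\tag{3}$$
The Kalman filter gives the next information state $z^+$ as
$$x^+=Ax+Gm+Y^{1/2}\nu,\qquad m^+=\alpha\hat h,\qquad \Sigma^+=\alpha^2\Gamma+qI,\tag{4}$$
where $\nu\sim\mathcal{CN}(0,I)$ and $\hat h=m+LY^{1/2}\nu$. Given $x^+$, the gain that acted in the slot has law $\mathcal{CN}(\hat h,\Gamma)$.

The pair $b^+=(m^+,\Sigma^+)$ is again a belief. Since $LYL^*=\Sigma-\Gamma\preceq sI$, every input satisfies
$$\mathbb E\|m^+\|^2\le\alpha^2(\|m\|^2+Ns).\tag{5}$$
We use the weight and distance
$$\omega(z)=1+\|x\|^2+\|m\|^2,\qquad d(z,z')=\|x-x'\|+\|m-m'\|+\|\Sigma-\Sigma'\|,$$
and define $d(b,b')$ by omitting the first term.

**Channel prediction stability.** The filter forgets its initial condition at a rate that does not depend on the inputs.

**Lemma 1 (Uniform Forgetting).** *There is $\theta\in(0,1)$ with the following property. Let two filters start at $z_0,z_0'$ and receive the same $u_0,\dots,u_{k-1}$ and $x_1,\dots,x_k$. If $\nu_j$ are the normalized innovations of the first filter, then*
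$$d(z_k,z_k')\le C\theta^k\,d(z_0,z_0')\Big(1+\sum_{j<k}\theta^j\|\nu_j\|\Big).$$

*Proof:* Let $F=\alpha\Gamma\Sigma^{-1}=\alpha(I-LG)$ and $\theta^2=1-q/(2s)$. Then
$$F\Sigma F^*\preceq\alpha^2\Gamma=\Sigma^+-qI\preceq\theta^2\Sigma^+.$$
Hence $\|F_{k-1}\cdots F_j\|\le\sqrt{s/q}\,\theta^{k-j}$, and likewise for the second filter. From $\Gamma'-\Gamma=\Gamma'\Sigma'^{-1}(\Sigma'-\Sigma)\Sigma^{-1}\Gamma$ we obtain
$$\Sigma'^+-\Sigma^+=F'(\Sigma'-\Sigma)F^*,$$
$$m'^+-m^+=F'(m'-m)-\alpha L'A(x'-x)+F'(\Sigma'-\Sigma)\Sigma^{-1}LY^{1/2}\nu .$$
The first identity gives $\|\Sigma_j'-\Sigma_j\|\le C\theta^{2j}d(z_0,z_0')$. In the second, $\|LY^{1/2}\|^2\le s$ and $\|L'\|^2\le s\|\Omega^{-1}\|$, and $x'-x$ vanishes after time $0$. Iterating it proves the claim. ∎

### C. Solution to Problem 1

**Optimal solution.** The exact Bellman equation is
$$\rho+V(z)=\min_u\{c_d(x,u)+\mathbb E\,V(z^+)\}.\tag{6}$$
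A *solution* consists of a number $\rho$ and a continuous function $V$ satisfying (6) at every information state, with
$$-C(1+\|m\|^2)\le V(z)\le C\omega(z).\tag{7}$$
A Borel law $u_k=g(z_k)$ is *uniformly stabilizing* if, for some $\lambda\in(0,1)$,
$$\mathbb E_z[\omega(z_k)+\|u_k\|^2]\le C(\lambda^k\omega(z)+1)\quad\text{for all }z,k,\tag{8}$$
where $\mathbb E_z$ means $z_0=z$.

A *kernel* is a bounded Borel map $X$ from $\mathbb C^N$ to the positive semidefinite $S\times S$ matrices. Let $\mathbb E_b$ denote expectation over $h\sim\mathcal{CN}(m,\Sigma)$, with $H=\operatorname{Diag}(h)$. Completing the square gives
$$\mathcal Q_b(x,u):=c_d(x,u)+\mathbb E_b\|Ax+BHu\|^2_{X(h)}=x^*\Pi_bx+\|u-K_bx\|_{M_b}^2,\tag{9}$$
where
$$\begin{aligned}M_b&=R+\mathbb E_b[H^*B^TX(h)BH],\\ K_b&=-M_b^{-1}\mathbb E_b[H^*B^TX(h)]A,\\ \Pi_b&=Q+A^T\mathbb E_b[X(h)]A-K_b^*M_bK_b.\end{aligned}\tag{10}$$
Since $Q+K_b^*RK_b\preceq\Pi_b\preceq CI$, both $\Pi_b$ and $K_b$ are bounded uniformly in $b$.

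Knowing that the last gain was $h$ corresponds to the belief $b(h)=(\alpha h,qI)$. Define $\mathcal F[X](h)=\Pi_{b(h)}$. The Riccati equation and its iterates are
$$P=\mathcal F[P],\qquad P_0=0,\quad P_{n+1}=\mathcal F[P_n].\tag{11}$$

**Theorem 1 (Exact Bellman Equation).** *Let $B$ have full column rank. The following are equivalent.*

- *(a) Some pilot-free policy is stabilizing.*
- *(b) Some delayed-CSI policy is stabilizing.*
- *(c) $\sup_n\|P_n(0)\|<\infty$.*
- *(d) Some kernel $P$ solves (11).*
- *(e) The Bellman equation (6) has a solution.*

*When these hold, $P$ is unique, and $P_n\to P$ uniformly at a geometric rate. Form $\Pi_b$ and $K_b$ with $X=P$. Every solution $(\rho,V)$ of (6) has the following properties.*

- *(i) The optimal value of Problem 1 is $\rho$. A Borel law attaining the minimum in (6) exists, and every such law is optimal and uniformly stabilizing.*
- *(ii) At every information state,*
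$$-C(1+\log\omega(z))\le V(z)-x^*\Pi_bx\le C(1+\|m\|)\sqrt{\omega(z)}.\tag{12}$$
- *(iii) Every minimizer $u$ in (6) satisfies*
$$\|u-K_bx\|^2\le C(1+\|m\|)\sqrt{\omega(z)}.\tag{13}$$

*Proof:* See Appendix B. ∎

Under the rank condition, pilots therefore do not enlarge the set of stabilizable plants. No stability margin is required for this conclusion.

For a fixed belief, the remainder in the value function is $O(\|x\|)$, and that in the input is $O(\|x\|^{1/2})$. The next result shows that neither order can be improved.

**Theorem 2 (Square-Root Law of Probing).** *Let $B$ have full column rank, let (a)–(e) hold, and suppose that $A$ is invertible and $\alpha\ne0$. Fix a solution of (6) and a belief $b=(0,\Sigma)$. Then $K_b=0$. For every $\bar x$ outside a proper subspace of $\mathbb C^S$, there are $\kappa,C>0$ such that, for all large $r$,*
$$\kappa r\le V(r\bar x,b)-r^2\bar x^*\Pi_b\bar x\le Cr,\qquad \kappa\sqrt r\le\|u\|\le C\sqrt r,$$
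*where $u$ is any minimizer in (6) at $(r\bar x,b)$.*

*Proof:* See Appendix C. ∎

At a zero prediction, the law of [1, Thm. 2] sends nothing. Under the hypotheses of Theorem 2, the exact minimizer instead sends a probe of order $\sqrt{\|x\|}$. In particular, no function that is quadratic in $x$ solves (6).

**Plant stability.** A probe of this order also yields an explicit stabilizer. Let $\operatorname{sgn}y=y/|y|$ for $y\in\mathbb C\setminus\{0\}$, and $\operatorname{sgn}0=1$.

**Theorem 3 (Explicit Stabilizer).** *Let $B$ have full column rank, and let $X$ be a kernel with $\mathcal F[X]\preceq X$. With $K_b$ formed from $X$, the pilot-free law*
$$u_i=[K_bx]_i+\sqrt{\frac{\|x\|}{1+\|m\|}}\;\operatorname{sgn}[K_bx]_i,\qquad i=1,\dots,N,\tag{14}$$
*is uniformly stabilizing.*

*Proof:* See Appendix D. ∎

**Approximate solution and implementation.** Call a kernel *decreasing* if $X(h)\preceq X(g)$ whenever $|g_i|\le|h_i|$ for all $i$. Such a kernel depends only on the magnitudes of the gains and is largest at $0$.

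**Lemma 2 (Monotonicity in the Fade Depth).** *For any $B$ and diagonal $R$, the map $\mathcal F$ preserves decreasing kernels.*

*Proof:* See Appendix A. ∎

This explains why condition (c) involves only $h=0$. It also suggests rounding magnitudes down and discarding phases. For an integer $\ell\ge1$, let $\lfloor h\rfloor_\ell$ have entries $\min(\ell,\lfloor\ell|h_i|\rfloor/\ell)$, and consider
$$\bar P=\mathcal F_\ell[\bar P],\qquad \mathcal F_\ell[X](h):=\mathcal F[X](\lfloor h\rfloor_\ell).\tag{15}$$
This is a system of $(\ell^2+1)^N$ coupled algebraic Riccati equations. Its coefficients are Gaussian moments over products of annuli.

**Theorem 4 (Finite Certificates).** *Let $B$ have full column rank and let $R$ be diagonal. Conditions (a)–(e) hold if and only if (15) has a kernel solution for some $\ell$. In that case it has a unique solution $\bar P_\ell$ for all large $\ell$, and $\bar P_\ell\to P$ uniformly. Every solution $\bar P$ satisfies $P\preceq\mathcal F[\bar P]\preceq\bar P$, so (14) with $X=\bar P$ is uniformly stabilizing.*

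*Proof:* See Appendix E. ∎

Condition (a) does not involve $R$. For testing and achieving stability, one may therefore always take $R=I$.

## IV. Extensions to General Architectures

### A. Arbitrary Linear Links

Replace (1) by
$$x_{k+1}=Ax_k+G(u_k)h_{k+1}+\xi_k,\tag{16}$$
where $G$ is any linear map from a finite-dimensional input space to $\mathbb C^{S\times N}$. This includes OFDM with any $B$. After vectorizing the channel matrix, it also includes a linear plant over the MIMO, OTFS and AFDM models of [1, Sec. IV]. Equations (3)–(5) and Lemma 1 hold with $G=G(u)$.

**Theorem 5 (General Solvability Criterion).** *For (16), the Bellman equation (6) has a solution if and only if a uniformly stabilizing law exists. Every solution has property (i) of Theorem 1.*

*Proof:* See Appendix F. ∎

If $A$ is Schur, then $u=0$ is uniformly stabilizing. Under our standing assumptions, Theorem 5 thus covers every plant that satisfies the hypothesis of [1, Thm. 2], whatever the rank of $B$.

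### B. Redundant Actuators

We return to OFDM. The following test will be used twice.

**Lemma 3 (Two-Slot Test).** *Let $B$ be arbitrary. Let $h,v\sim\mathcal{CN}(0,qI)$ be independent, and put $H'=\operatorname{Diag}(\alpha h+v)$. Suppose that a matrix $X\succ0$, a number $\gamma<1$ and a bounded Borel gain $K(h)$ satisfy*
$$\mathbb E\|A^2x+BH'K(h)x\|_X^2\le\gamma\|x\|_X^2\quad\text{for all }x.$$
*Then some delayed-CSI policy is stabilizing.*

*Proof:* Take $R=I$. Using the input $0$ and then $K(h)x$ gives $\mathcal F^2[tX](0)\preceq CI+\gamma tX$, with $C$ independent of $t$. For large $t$, the right side is at most $tX$. Lemma 2 then gives $\mathcal F^2[tX]\preceq tX$ everywhere, and hence $P_{2n}\preceq tX$.

By Lemma 4 in Appendix A, (11) has a solution $P$. Under $u_k=K_{b(h_k)}x_k$, identity (9) gives
$$\mathbb E\,c_d(x_k,u_k)+\mathbb E\|x_{k+1}\|^2_{P(h_{k+1})}\le\mathbb E\|x_k\|^2_{P(h_k)}+C.$$
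Summing over $k$ proves stability. ∎

**Proposition 1 (The Rank Condition Is Needed).** *Let $S=1$, $A=a$, $B=(1,\dots,1)$ and $\alpha\neq0$, with*
$$a^2>4\Big(1+\frac{s\alpha^2}{q(1-\alpha^2)}\Big).$$
*No pilot-free policy is stabilizing, for any $N$. A stabilizing delayed-CSI policy exists once $\alpha^2(N-1)>a^4$.*

*Proof:* For the second claim, apply Lemma 3 with $X=1$ and $K(h)=-a^2\alpha\bar h/(q+\alpha^2\|h\|^2)$. This gives
$$\gamma=a^4\,\mathbb E\frac{q}{q+\alpha^2\|h\|^2}\le\frac{a^4}{\alpha^2(N-1)}<1.$$

Now suppose that a pilot-free policy is stabilizing. The matrix $LYL^*\preceq sI$ has rank at most one, so $\mathbb E\|m_k\|^2\le s\alpha^2/(1-\alpha^2)$. Given the past, $x_{k+1}\sim\mathcal{CN}(y,Y)$ with $y=ax_k+u_k^Tm_k$ and $Y\ge q\|u_k\|^2$. By Cauchy–Schwarz,
$$a^2|x_k|^2\le(|y|^2+Y)(1+\|m_k\|^2/q).$$
The average of $\log|y+te^{i\phi}|$ over $\phi$ is $\log\max(|y|,t)$. Also $\mathbb E\log|\nu|^2=-0.577\ldots>-\log2$. Therefore
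$$\mathbb E[\log|x_{k+1}|^2\mid\text{past}]\ge\log\max(|y|^2,Y/2)\ge\log\frac{|y|^2+Y}{4}.$$
The numbers $\mathbb E\log|x_k|^2$ are finite for $k\ge1$. By these bounds and Jensen's inequality, they increase by at least a fixed positive amount in each slot. Hence $\mathbb E|x_k|^2\to\infty$, a contradiction. ∎

## V. Numerical Example

Suppose that $B$ is square and invertible. In Lemma 3, take $X=(BB^T)^{-1}$ and
$$K(h)=-\operatorname{Diag}\Big(\frac{\alpha\bar h_i}{q+\alpha^2|h_i|^2}\Big)B^{-1}A^2B.$$
The left side of the test equals $\eta(\alpha)\|B^{-1}A^2x\|^2$, where
$$\eta(\alpha)=\int_0^\infty\frac{e^{-t}}{1+\alpha^2t}\,dt.$$
Conditions (a)–(e) therefore hold whenever $\eta(\alpha)\|B^{-1}A^2B\|^2<1$.

The linear example of [1, Sec. V] has $\alpha=0.95$, $\Omega\succeq I$, and
$$A=\begin{bmatrix}1.02&0.01&0&0\\0&0.02&0.05&0\\0&0&0.33&0.02\\0.04&0&0&0.21\end{bmatrix},\qquad B=\begin{bmatrix}0.5&0&0&0\\0.1&0.6&0&0\\0&0&0.7&0.21\\0&0&0&0.8\end{bmatrix}.$$
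Since $A$ is entrywise nonnegative, its spectral radius is at least $1.02$. The hypothesis of [1, Thm. 2] thus fails.

Direct multiplication gives $\|B^{-1}A^2B\|_F^2<1.14$. Splitting the integral at $t=1/\alpha^2$ gives $\eta(\alpha)\le1-\frac12e^{-1/\alpha^2}<0.84$. The product is below $0.96$. At every receiver noise level, this plant therefore has an optimal stationary pilot-free controller, and (14) with $X=P$ stabilizes it.

## VI. Conclusions and Future Work

For the Gauss–Markov OFDM model with $|\alpha|<1$, nondegenerate noise and linearly independent actuators, one Riccati condition decides both pilot-free stabilizability and solvability of the exact Bellman equation. The Riccati solution gives the leading terms of the value function and of the optimal law.

We have not obtained the optimal law in closed form, and we do not claim that $V$ is unique up to a constant. For redundant actuators and MIMO links, it remains open whether finite average cost implies the existence of a uniformly stabilizing law.

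## Appendix

Appendices D and F use only Lemma 1 and Appendix A, so they may be invoked in Appendix B. We repeatedly use the following fact: a circularly symmetric Gaussian vector, shifted by any mean, satisfies
$$\mathbb E\|y\|^4\le2(\mathbb E\|y\|^2)^2.\tag{17}$$

### A. Proof of Lemma 2 and Auxiliary Lemmas

*Proof of Lemma 2:* We first show that, for $a\in\mathbb C$ and $|c|\le1$, there are random variables $Z,\zeta$ with
$$Z\sim\mathcal{CN}(a,q),\qquad \zeta Z\sim\mathcal{CN}(ca,q),\qquad|\zeta|\le1,\qquad\mathbb E[\zeta\mid Z]=c.\tag{18}$$
If $a=0$, take $\zeta$ independent of $Z$, on the unit circle, with mean $c$.

If $a\neq0$, let $Z_t$ be a complex Brownian motion started at $a$, with $d\langle Z,\bar Z\rangle=dt$. Independently, take a weak solution of
$$d\chi=\sqrt{(1-|\chi|^2)_+}\,dZ',\qquad\chi_0=c,$$
where $Z'$ is another such Brownian motion. A solution exists because the coefficient is bounded and continuous. Stop it on reaching the unit circle, where the coefficient vanishes. Almost surely $Z_t$ never hits $0$, so we may define
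$$\zeta_t=\chi_{\sigma(t)},\qquad \sigma(t)=\int_0^t|Z_r|^{-2}dr.$$

Given the whole path of $Z$, the process $\zeta$ is a continuous martingale bounded by $1$, with mean $c$ and
$$\langle\zeta,\zeta\rangle=0,\qquad d\langle\zeta,\bar\zeta\rangle=(1-|\zeta|^2)|Z|^{-2}dt.$$
In the joint filtration, $Z$ remains Brownian, because its future increments are independent of its past and of $\chi$. Conditioning on the path of $Z$ shows that $\zeta$ is a martingale in this filtration, orthogonal to $Z$ and $\bar Z$. Hence $U=\zeta Z$ is a continuous local martingale with
$$\langle U,U\rangle=0,\qquad d\langle U,\bar U\rangle=|\zeta|^2dt+(1-|\zeta|^2)dt=dt.$$
By Lévy's characterization, $U$ is a complex Brownian motion started at $ca$. Taking $t=q$ proves (18).

Now let $X$ be decreasing, and let $g=Dh$ with $D$ diagonal and $\|D\|\le1$. Apply (18) independently in each coordinate. We obtain $h'\sim\mathcal{CN}(\alpha h,qI)$ and a random diagonal contraction $D'$ such that $g'=D'h'\sim\mathcal{CN}(\alpha g,qI)$ and $\mathbb E[D'\mid h']=D$. Write $H'=\operatorname{Diag}(h')$. Since $X(g')\succeq X(h')$, the conditional Jensen inequality gives
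$$\mathbb E\|Ax+BH'D'u\|^2_{X(g')}\ge\mathbb E\|Ax+BH'Du\|^2_{X(h')}.$$
Also $D^*RD\preceq R$, because $R$ is diagonal. Thus $\mathcal Q_{b(g)}(x,u)\ge\mathcal Q_{b(h)}(x,Du)$. Minimizing over $u$ completes the proof. ∎

**Lemma 4 (Fixed Points).** *Let $\mathcal T$ be $\mathcal F$ or $\mathcal F_\ell$, and let $X_n=\mathcal T^n[0]$. The sequence $X_n$ is nondecreasing. It is uniformly bounded if and only if $\mathcal T$ has a fixed kernel. That kernel is then unique, and $X_n$ converges to it uniformly at a geometric rate.*

*Proof:* By (9), $\mathcal T$ preserves order, $\mathcal T[0]=Q$, and
$$\mathcal T[tX]\preceq t\,\mathcal T[X]-(t-1)Q\qquad(t\ge1).\tag{19}$$
So $X_n$ is nondecreasing. If it is uniformly bounded, its limit is a fixed point, by dominated convergence in (10).

Conversely, let $X$ be a fixed kernel. Then $X_n\preceq X$. Choose $\gamma\in(0,1)$ with $\gamma X\preceq Q$, so that $X\preceq t_1X_1$ for $t_1=1/\gamma$. If $X\preceq t_nX_n$, then (19) and $Q\succeq\gamma X_{n+1}$ give $X\preceq t_{n+1}X_{n+1}$, where $t_{n+1}-1=(1-\gamma)(t_n-1)$. This proves convergence and uniqueness. ∎

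The next lemma measures the one-slot cost of not observing the last gain.

**Lemma 5 (Cost of Missing CSI).** *Let $X$ be a kernel with $\mathcal F[X]\preceq X$. There is $\Lambda$ such that, for all beliefs $b,b'$,*
$$\mathcal Q_{b'}\le e^{\Lambda d(b,b')}\mathcal Q_b.\tag{20}$$
*Let $h$ be the gain acting in the transition from $z$ under $u$. Define $V_0(z)=x^*\Pi_bx$ and*
$$\mathcal I(z,u)=\mathbb E\|(K_{b^+}-K_{b(h)})x^+\|^2_{M_{b(h)}},$$
$$\Delta(z,u)=\|u-K_bx\|_{M_b}^2+\mathbb E_b\operatorname{Tr}(X(h)\Omega)+\mathcal I(z,u).$$
*Then*
$$c_d(x,u)+\mathbb EV_0(z^+)\le V_0(z)+\Delta(z,u),\tag{21}$$
*with equality if $\mathcal F[X]=X$. Moreover,*
$$\mathcal I(z,u)\le C\|\Gamma\|\,\mathbb E\|x^+\|^2.\tag{22}$$

*Proof:* Fix $x,u$, and let $f(h)=\|Ax+BHu\|_{X(h)}^2$. Since $Q\preceq X\preceq CI$, (17) gives $(\mathbb E_bf^2)^{1/2}\le C\,\mathbb E_bf$ for every belief. Along the segment $b_t$ from $b$ to $b'$, the derivative of the Gaussian log-density has second moment
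$$2\dot m^*\Sigma_t^{-1}\dot m+\operatorname{Tr}\big((\Sigma_t^{-1}\dot\Sigma)^2\big)\le C\,d(b,b')^2.$$
Cauchy–Schwarz now gives $|\frac d{dt}\mathcal Q_{b_t}(x,u)|\le\Lambda\, d(b,b')\,\mathcal Q_{b_t}(x,u)$. This proves (20).

Given $x^+$, the belief $b^+$ is the mixture of the beliefs $b(h)$ over $h\sim\mathcal{CN}(\hat h,\Gamma)$. Hence $\mathcal Q_{b^+}=\mathbb E[\mathcal Q_{b(h)}\mid x^+]$. Evaluating at $y=(x^+,K_{b^+}x^+)$ and using (9) gives
$$\mathbb EV_0(z^+)=\mathbb E\|x^+\|^2_{\mathcal F[X](h)}+\mathcal I(z,u).$$
On the other hand,
$$c_d(x,u)+\mathbb E\|x^+\|^2_{X(h)}=\mathcal Q_b(x,u)+\mathbb E_b\operatorname{Tr}(X(h)\Omega).$$
These two identities prove (21) and its equality case.

For (22), let $\langle\cdot,\cdot\rangle_h$ and $\langle\cdot,\cdot\rangle_+$ be the inner products defined by $\mathcal Q_{b(h)}$ and $\mathcal Q_{b^+}$. Put $w=(0,(K_{b^+}-K_{b(h)})x^+)$. The vectors $y$ and $y-w$ minimize $\mathcal Q_{b^+}$ and $\mathcal Q_{b(h)}$, respectively, over the input coordinate. Therefore $\langle w,y\rangle_+=0$ and $\langle w,y-w\rangle_h=0$.

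Write $d=d(b(h),b^+)$ and $\epsilon=e^{\Lambda d}-1$. By (20), $|\mathcal Q_{b(h)}-\mathcal Q_{b^+}|\le\epsilon\,\mathcal Q_{b(h)}$. Thus
$$\langle w,w\rangle_h=\langle w,y\rangle_h-\langle w,y\rangle_+\le\epsilon\,\langle w,w\rangle_h^{1/2}\langle y,y\rangle_h^{1/2},$$
and so
$$\langle w,w\rangle_h\le\epsilon^2e^{\Lambda d}V_0(z^+)\le\Lambda^2d^2e^{3\Lambda d}V_0(z^+).$$
Write $h-\hat h=\Gamma^{1/2}\psi$, where $\psi$ is standard Gaussian and independent of $x^+$. Then $d\le\|\Gamma\|^{1/2}(\|\psi\|+\sqrt s)$ and $\|\Gamma\|\le s$. Hence $\mathbb E[d^2e^{3\Lambda d}\mid x^+]\le C\|\Gamma\|$. Since $\mathcal I=\mathbb E\langle w,w\rangle_h$, (22) follows. ∎

**Lemma 6 (Drift Criterion).** *In the general model (16), let a Borel function $U$ obey the bounds (7). Suppose that a Borel law $g$ satisfies*
$$c_d(x,g(z))+\mathbb EU(z^+)\le U(z)+C(1+\|m\|^2).$$
*Then $g$ is uniformly stabilizing.*

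*Proof:* By (5) and (7),
$$c_d(x,g(z))\le U(z)+C(1+\|m\|^2)\le C\omega(z).$$
Thus $\|g(z)\|^2\le C\omega(z)$. For large $t$, the function $\tilde U=U+t(1+\|m\|^2)$ lies between $\kappa\omega$ and $C\omega$. Increasing $t$ if necessary, (5) gives
$$\mathbb E\tilde U(z^+)\le\tilde U(z)-x^*Qx-\|m\|^2+C\le\lambda\tilde U(z)+C$$
for some $\lambda\in(0,1)$. Iteration proves (8). ∎

### B. Proof of Theorem 1

*(a) implies (b):* Every pilot-free policy is a delayed-CSI policy.

*(b) implies (c):* Take a stabilizing delayed-CSI policy. Since $v_k$ is independent of the past and $B$ has no zero column,
$$\mathbb E\|x_{k+1}\|^2\ge q\,\mathbb E\|B\operatorname{Diag}(u_k)\|_F^2\ge\kappa\,\mathbb E\|u_k\|^2.$$
The policy therefore has finite average cost. Conditioning on its information at time $k$ and using (9), we get
$$\mathbb E\,c_d(x_k,u_k)+\mathbb E\|x_{k+1}\|^2_{P_j(h_{k+1})}\ge\mathbb E\|x_k\|^2_{P_{j+1}(h_k)}+\mathbb E\operatorname{Tr}(P_j(h_{k+1})\Omega).$$
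The vector $h_{k+1}$ has law $\mathcal{CN}(0,tI)$ for some $t\in[q,s]$. Its density is thus at least $(q/s)^N$ times that of $v\sim\mathcal{CN}(0,qI)$. Taking $j=n-1-k$ and summing gives
$$\sum_{k<n}\mathbb E\,c_d(x_k,u_k)\ge\kappa\sum_{j<n}\mathbb E\operatorname{Tr}P_j(v).$$
The nondecreasing sequence $\mathbb E\operatorname{Tr}P_j(v)$ has bounded averages, so it is bounded. Finally, $P_{j+1}(0)\preceq Q+A^T\mathbb E[P_j(v)]A$, which proves (c).

*(c) implies (d):* Let $\tilde P_n$ be the iterates with $R$ replaced by $\|R\|I$, and let $t=\|R\|\|R^{-1}\|$. Induction in (9) gives $P_n\preceq\tilde P_n\preceq tP_n$. By Lemma 2,
$$P_n(h)\preceq\tilde P_n(h)\preceq\tilde P_n(0)\preceq tP_n(0).$$
Lemma 4 now gives (d), together with uniqueness and geometric convergence.

*(d) implies (e), and (e) implies (a):* Theorem 3 with $X=P$ supplies a uniformly stabilizing law, so Theorem 5 gives (e). By Theorem 5, every solution of (6) has property (i), which implies (a).

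*Proof of (ii):* Take $X=P$ in Lemma 5, and put $\Phi=V-V_0$. Then $|\Phi|\le C\omega$, and the equality in (21) turns (6) into
$$\rho+\Phi(z)=\min_u\{\Delta(z,u)+\mathbb E\Phi(z^+)\},\tag{23}$$
with the same minimizers.

Both an optimal law and the law (14) satisfy (8), with a common $\lambda$. Let $n=\lceil\log\omega(z)/\log(1/\lambda)\rceil$. Under either law, $\mathbb E_z|\Phi(z_n)|\le C$. Iterating (23) under the optimal law and using $\Delta\ge0$ gives $\Phi(z)\ge-n\rho-C$. This is the lower bound in (12).

For the upper bound, iterate (23) as an inequality under the law (14). By $\rho\ge0$ and the estimate (26) of Appendix D,
$$\Phi(z)\le C+C\sum_{k<n}\mathbb E_z\big[1+(1+\|m_k\|)\|x_k\|\big].$$
By (5), $\mathbb E_z(1+\|m_k\|)^2\le C(1+\|m\|)^2$. Cauchy–Schwarz and (8) then give
$$\Phi(z)\le C(1+\|m\|)\big(\sqrt{\omega(z)}+n\big)\le C(1+\|m\|)\sqrt{\omega(z)}.$$

*Proof of (iii):* Let $u$ be a minimizer. By (5)–(7), $\|u\|^2\le C\omega(z)$. Hence (4) gives $\mathbb E\omega(z^+)\le C\omega(z)^2$. The lower bound in (12) and Jensen's inequality yield $\mathbb E\Phi(z^+)\ge-C(1+\log\omega(z))$. By (23),
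$$\Delta(z,u)\le\Phi(z)+C(1+\log\omega(z))\le C(1+\|m\|)\sqrt{\omega(z)}.\tag{24}$$
Since $\Delta(z,u)\ge\|u-K_bx\|_R^2$, this proves (13). ∎

### C. Proof of Theorem 2

Replacing $(h,u)$ by $(-h,-u)$ in (9) shows inductively that $P_n(-h)=P_n(h)$. So $P$ is even, and (10) gives $K_{(-m,\Sigma)}=-K_{(m,\Sigma)}$. In particular, $K_{(0,\Sigma)}=0$.

We claim that $K_{b(h)}$ is not identically zero. Otherwise,
$$P(h)=Q+A^T\mathbb E[P(\alpha h+v)]A.$$
Since $P$ is bounded, iteration shows that $\sum_j(A^T)^jQA^j$ converges. Then $A$ is Schur, and $P$ equals this constant positive definite matrix. For $h=(1,\dots,1)^T$, (10) gives $K_{b(h)}=-\alpha M_{b(h)}^{-1}B^TPA\ne0$, a contradiction.

Since $A$ is invertible, the subspace $\{\bar x:K_{b(h)}A\bar x=0\text{ for all }h\}$ is proper. Fix $\bar x$ outside it. The function $f(h)=K_{b(h)}A\bar x$ is bounded, continuous, odd and not identically zero, so it is not constant. Hence there are a real test function $\varphi\in C_c^\infty(\mathbb C^N)$ and a real directional derivative $\partial$, along some $e\in\mathbb C^N$, such that
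$$a:=\int f\,\partial\varphi\,dh\ne0.$$

Let $z=(r\bar x,b)$, and let $u$ be arbitrary. Write $p(h)$ for the density of $\mathcal{CN}(0,\Sigma)$ and $p(x^+\mid h)$ for the transition density. Define
$$T=\frac{\partial\varphi(h)+\varphi(h)\,\partial\log p(x^+\mid h)}{p(h)},\qquad \partial\log p(x^+\mid h)=2\operatorname{Re}(e^*G^*\Omega^{-1}\xi).$$
Then $\mathbb E[f(h)T]=a$ and $\mathbb ET^2\le C(1+\|u\|^2)$. Also $\mathbb E[T\mid x^+]=0$, because $\int\partial\big(\varphi(h)p(x^+\mid h)\big)dh=0$. Therefore
$$ra=\mathbb E\big[(rf(h)-K_{b^+}x^+)T\big].$$
Next,
$$rf(h)-K_{b^+}x^+=(K_{b(h)}-K_{b^+})x^+-K_{b(h)}(Gh+\xi).$$
This vector has second moment at most $C(1+\|u\|^2+\mathcal I(z,u))$. Since $K_b=0$, we have $\|u\|^2+\mathcal I\le C\Delta$. Cauchy–Schwarz gives
$$r^2\le C(1+\|u\|^2)(1+\Delta(z,u))\le C(1+\Delta(z,u))^2.\tag{25}$$

Now let $u$ be a minimizer and let $r$ be large. By (24), $\Delta\le Cr$, and hence $\|u\|^2\le Cr$. The first inequality in (25) gives $\|u\|^2\ge\kappa r$, and the second gives $\Delta\ge\kappa r$. By (24) again, $\Phi(z)\ge\kappa r-C\log r$. The upper bound $\Phi(z)\le Cr$ follows from (12). ∎

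### D. Proof of Theorem 3

Put $\mu=1+\|m\|$ and $t^2=\|x\|/\mu$, and let $u$ be given by (14). Then $|u_i|\ge t$ for every $i$, and $\|u-K_bx\|^2=Nt^2$. Since $\|M_b\|\le C\mu^2$,
$$\|u-K_bx\|_{M_b}^2\le C\mu\|x\|.$$
Using $X\succeq Q$ and (9), we also have
$$\mathbb E\|x^+\|^2\le C(1+\mathcal Q_b(x,u))\le C(1+\mu\|x\|+\|x\|^2).$$

Full column rank gives $B^T\Omega^{-1}B\succ0$, so $G^*\Omega^{-1}G\succeq\kappa t^2I$. Hence $t^2\|\Gamma\|\le C$, which implies $\|\Gamma\|\|x\|^2\le C\mu\|x\|$. Since also $\|\Gamma\|\le s$, (22) yields
$$\Delta(z,u)\le C\big(1+(1+\|m\|)\|x\|\big).\tag{26}$$
By Young's inequality, the right side is at most $\frac12x^*Qx+C(1+\|m\|^2)$. Substituting in (21) shows that $U=2V_0$ satisfies the hypothesis of Lemma 6. ∎

### E. Proof of Theorem 4

*Sufficiency:* Let $\bar P$ solve (15). Rounding preserves the order of magnitudes, so by Lemma 2 the map $\mathcal F_\ell$ preserves decreasing kernels. By Lemma 4, $\bar P$ is the unique solution and is the limit of $\mathcal F_\ell^n[0]$. It is therefore decreasing, and so is $\mathcal F[\bar P]$. Thus
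$$\mathcal F[\bar P](h)\preceq\mathcal F[\bar P](\lfloor h\rfloor_\ell)=\bar P(h).$$
Induction gives $P_n\preceq\mathcal F[\bar P]\preceq\bar P$. This proves (c) and the stated inequalities.

*Necessity:* Let $P$ solve (11). It is decreasing by Lemmas 2 and 4. It is Lipschitz by (20) and boundedness. We claim that
$$\varepsilon_\ell:=\sup_h\|P(\lfloor h\rfloor_\ell)-P(h)\|\to0.$$
The difference is positive semidefinite, so it suffices to treat $p=\operatorname{Tr}P$ as a function of the magnitudes.

Take any $\ell_n\to\infty$ and $r^n\in[0,\infty)^N$. Along a subsequence, the coordinates of $r^n$ in some set $\mathcal A$ converge to a finite vector $r_{\mathcal A}$, and the others tend to infinity. The same is true of $\lfloor r^n\rfloor_{\ell_n}$, with the same limit. Since $p$ is Lipschitz, bounded and nonincreasing in each coordinate, both $p(r^n)$ and $p(\lfloor r^n\rfloor_{\ell_n})$ tend to $\lim_{t\to\infty}p(r_{\mathcal A},t,\dots,t)$. This proves the claim.

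For large $\ell$, put $t_\ell=(1-\varepsilon_\ell\|Q^{-1}\|)^{-1}$. By (19),
$$\mathcal F_\ell[t_\ell P](h)\preceq t_\ell P(h)+t_\ell\varepsilon_\ell I-(t_\ell-1)Q\preceq t_\ell P(h).$$
The iterates $\mathcal F_\ell^n[0]$ therefore stay below $t_\ell P$. By Lemma 4 and the first part, (15) has a solution with $P\preceq\bar P_\ell\preceq t_\ell P$. Finally, $t_\ell\to1$. ∎

### F. Proof of Theorem 5

*Necessity and optimality:* Let $(\rho,V)$ solve (6). By (4), (5) and (7), the expression being minimized is continuous in $(z,u)$. It tends to infinity with $\|u\|$, locally uniformly in $z$. A Borel minimizer therefore exists. By Lemma 6, every Borel minimizer is uniformly stabilizing.

For any pilot-free policy of finite cost, summing (6) gives
$$\sum_{k<n}\mathbb E\,c_d(x_k,u_k)\ge n\rho+\mathbb EV(z_0)-\mathbb EV(z_n).$$
Finite cost and (5) imply $\liminf_n\mathbb E\omega(z_n)<\infty$, so $J\ge\rho$. For a minimizing law, equality holds and $\mathbb E|V(z_n)|$ is bounded. Hence $J=\rho$, which proves (i).

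*Sufficiency:* Let $g$ be uniformly stabilizing. For $\beta\in(0,1)$, let $J_\beta(z)$ be the optimal $\beta$-discounted cost. By (8),
$$0\le J_\beta(z)\le C\omega(z)+C/(1-\beta).\tag{27}$$

We use the following case of [17, Thm. 2]. Suppose that the transition law is weakly continuous, and that the stage cost is continuous, nonnegative and tends to infinity with $\|u\|$, uniformly in the state. Then $J_\beta$ is lower semicontinuous and satisfies the discounted optimality equation, and an optimal stationary Borel law $f_\beta$ attains the minimum. These hypotheses hold by (4) and $R\succ0$.

Put
$$a_\beta=\inf_z\{J_\beta(z)+\|m\|^2\},\qquad V_\beta=J_\beta-a_\beta,\qquad\rho_\beta=(1-\beta)a_\beta .$$
Then $V_\beta\ge-\|m\|^2$, $0\le\rho_\beta\le C$, and
$$\rho_\beta+V_\beta(z)=\min_u\{c_d(x,u)+\beta\,\mathbb EV_\beta(z^+)\}.\tag{28}$$
All constants below are independent of $\beta$.

*Step 1: Preliminary bounds.* Choose $z^\beta=(x,m,\Sigma)$ with $V_\beta(z^\beta)+\|m\|^2\le1$. By (28) and (5), $x^*Qx+(1-\alpha^2)\|m\|^2\le C$. So all the points $z^\beta$ lie in one compact set $\mathcal K=\{\omega\le r\}$.

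By (8), we can enlarge $r$ and choose $T$ so that, under $g$, $\mathbb E_z\omega(z_T)\le\omega(z)/2$ for all $z\notin\mathcal K$. Let $\sigma$ be the first multiple of $T$ at which the process is in $\mathcal K$. Then
$$\mathbb E_z[\omega(z_{jT});\,\sigma>jT]\le2^{-j}\omega(z).$$
Thus $\sigma$ is almost surely finite, and the expected cost before $\sigma$ is at most $C\omega(z)$. Using $g$ until $\sigma$ and $f_\beta$ afterwards gives $J_\beta(z)\le C\omega(z)+\sup_{\mathcal K}J_\beta$. Hence
$$V_\beta(z)\le D_\beta+C\omega(z),\qquad D_\beta:=\max(0,\sup_{\mathcal K}V_\beta)<\infty.\tag{29}$$

Next, iterate (28) for $k+1$ steps under $f_\beta$. Keeping only the cost at time $k$, and using $V_\beta\ge-\|m\|^2$ and (5), we obtain
$$\beta^k\,\mathbb E_z\omega(z_k)\le C\big(k+1+\|m\|^2+\max(V_\beta(z),0)\big).\tag{30}$$

*Step 2: Coupling.* Fix a bounded set of information states containing $\mathcal K$, with diameter $\bar\delta$. Constants in Steps 2 and 3 may depend on this set. Take distinct points $z_0,z_0'$ in it, and let $\delta=d(z_0,z_0')$.

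Apply the same input $u_k=f_\beta(z_k)$ to both systems. Let $p,p'$ be the conditional densities of $x_{k+1},x'_{k+1}$. Draw these states from the maximal coupling, under which they agree with subdensity $\min(p,p')$. Call slot $k$ *good* if
$$x_{k+1}=x_{k+1}'\qquad\text{and}\qquad\|\nu_k\|^2\le\delta^{-1}\theta^{-k},$$
where $\nu_k$ is the innovation of the first system. Let $\tau=k+1$ for the first slot $k$ that is not good, and $\tau=\infty$ if there is none. On $\{\tau>k\}$, Lemma 1 gives
$$d(z_k,z_k')\le C\sqrt\delta\,\theta^k.\tag{31}$$

The law $p$ is the image of $\mathcal{CN}(m_k,\Sigma_k)\otimes\mathcal{CN}(Ax_k,\Omega)$ under $(h,y)\mapsto G(u_k)h+y$. The law $p'$ is the image of the corresponding primed law under the same map. The Gaussian formula for relative entropy and the data-processing inequality give
$$\mathrm{KL}(p\|p')\le C\,d(z_k,z_k')^2,$$
*uniformly in $u_k$*. By the Pinsker and Markov inequalities, on $\{\tau>k\}$,
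$$\Pr(\tau=k+1\mid\text{past})\le C\sqrt\delta\,\theta^k.\tag{32}$$

We also need the probability of a good slot to be bounded below. Let $\kappa_0=\Pr(\|\nu\|^2\le1/\bar\delta)>0$. We have
$$\int p\,(\log(p/p'))_+\le\mathrm{KL}(p\|p')+1\le C.$$
So there is a constant $t$ for which $\{p'<e^{-t}p\}$ has $p$-probability at most $\kappa_0/2$. On $\{\tau>k\}$, slot $k$ is therefore good with conditional probability at least $e^{-t}\kappa_0/2$. Combining this with the summable bound (32), we find $\kappa_1>0$ such that
$$\Pr(\tau<\infty)\le\min(1-\kappa_1,\,C\sqrt\delta).\tag{33}$$

*Step 3: Comparison of values.* By (4), $\mathbb E\omega(z^+)$ lies between two constant multiples of
$$1+\|Ax+Gm\|^2+\|G\|^2+\alpha^2\|m\|^2.$$
For fixed $G$, this expression changes by at most a constant factor, independent of $G$, when $z$ moves a bounded distance. By (31), on $\{\tau>k\}$,
$$\mathbb E[\omega(z'_{k+1})\mid\text{past}]\le C\,\mathbb E[\omega(z_{k+1})\mid\text{past}].$$
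Conditional Cauchy–Schwarz, (17) and (32) now give
$$\mathbb E[\omega(z_{k+1})+\omega(z_{k+1}');\,\tau=k+1]\le C\delta^{1/4}\theta^{k/2}\,\mathbb E\omega(z_{k+1}).\tag{34}$$

Let $e_k=V_\beta(z_k')-V_\beta(z_k)$. In (28), the input $u_k$ is optimal for the first system and feasible for the second. Before $\tau$, their stage costs differ only at time $0$, by at most $C\delta$. Therefore
$$e_0\le C\delta+\mathbb E[\beta^\tau e_\tau;\,\tau\le n]+\beta^n\,\mathbb E[e_n;\,\tau>n].$$
By (27) and (31), the last term is at most $C\beta^n\mathbb E\omega(z_n)+C\beta^n/(1-\beta)$. This tends to zero as $n\to\infty$, by (5) and because $\sum_n\beta^n\mathbb E\,c_d(x_n,u_n)=J_\beta(z_0)<\infty$.

By (29), $e_\tau\le D_\beta+C\omega(z_\tau')+\omega(z_\tau)$. Summing (34), and using (30) and (33), we conclude that
$$V_\beta(z_0')-V_\beta(z_0)\le D_\beta\min(1-\kappa_1,C\sqrt\delta)+C\delta^{1/4}\big(1+\max(V_\beta(z_0),0)\big).\tag{35}$$

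*Step 4: Vanishing discount.* In (35), take $z_0=z^\beta$ and the supremum over $z_0'\in\mathcal K$. This gives $D_\beta\le(1-\kappa_1)D_\beta+C$. Since $D_\beta$ is finite, $D_\beta\le C$. By (29),
$$-\|m\|^2\le V_\beta(z)\le C\omega(z).$$
Inequality (35) now shows that the functions $V_\beta$ are equicontinuous on every bounded set. By the Arzelà–Ascoli theorem, there is a sequence $\beta_n\to1$ along which $\rho_{\beta_n}\to\rho$ and $V_{\beta_n}\to V$ locally uniformly. The limit $V$ is continuous and satisfies (7).

Fix $z$. If $u_n\to u$, then by (4) and dominated convergence, $\mathbb EV_{\beta_n}(z^+)$ under $u_n$ converges to $\mathbb EV(z^+)$ under $u$. Taking $u_n=u$ in (28) gives
$$\rho+V(z)\le c_d(x,u)+\mathbb EV(z^+)\quad\text{for every }u.$$
The inputs $f_{\beta_n}(z)$ are bounded, by (28), (5) and the bounds on $V_\beta$. Any of their limit points attains equality. Thus $(\rho,V)$ solves (6). ∎

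## References

[1] M. Tang, Z. Li, P. A. Stavrou, and M. Kountouris, "Pilot-free optimal control over wireless networks: A control-aided channel prediction approach," arXiv:2602.21752, 2026.

[2] K. J. Åström and B. Wittenmark, "Problems of identification and control," *J. Math. Anal. Appl.*, vol. 34, 1971.

[3] Y. Bar-Shalom and E. Tse, "Caution, probing, and the value of information in the control of uncertain systems," *Ann. Econ. Soc. Meas.*, vol. 5, no. 3, 1976.

[4] M. Athans, R. Ku, and S. B. Gershwin, "The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. Autom. Control*, vol. 22, no. 3, 1977.

[5] G. Ranade and A. Sahai, "Control capacity," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[6] Y. Zacchia Lun and A. D'Innocenzo, "Stabilizability of Markov jump linear systems modeling wireless networked control scenarios," arXiv:1907.12403, 2019.

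[7] C. Xiao, T. Hou, W. Zhang, and F. Deng, "Detectability, Riccati equations, and the game-based control of discrete-time MJLSs with the Markov chain on a Borel space," arXiv:2502.13404, 2025.

[8] F. Xue and L. Guo, "Necessary and sufficient conditions for adaptive stabilizability of jump linear systems," *Commun. Inf. Syst.*, vol. 1, no. 2, 2001.

[9] Z. Guo, "Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems," arXiv:2610.34197, 2026.

[10] Y. Wang, Y. Li, and H. Hjalmarsson, "Dynamic programming for a linear-Gaussian dual control problem," arXiv:2610.18630, 2026.

[11] V. S. Borkar, "Average cost dynamic programming equations for controlled Markov chains with partial observations," *SIAM J. Control Optim.*, vol. 39, no. 3, 2000.

[12] Y. E. Demirci, A. D. Kara, and S. Yüksel, "Average cost optimality of partially observed MDPs: Contraction of non-linear filters, optimal solutions and approximations," arXiv:2312.14111, 2023.

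[13] M. Hairer, J. C. Mattingly, and M. Scheutzow, "Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations," *Probab. Theory Relat. Fields*, vol. 149, 2011.

[14] J. Warren and M. Yor, "The Brownian burglar: Conditioning Brownian motion by its local time process," in *Séminaire de Probabilités XXXII*. Springer, 1998.

[15] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, no. 4, 1993.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[17] E. A. Feinberg, P. O. Kasyanov, and N. V. Zadoianchuk, "Average cost Markov decision processes with weakly continuous transition probabilities," *Math. Oper. Res.*, vol. 37, no. 4, 2012.
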